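# The worst samples of diluted spin systems with given connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation of Franz and Leone bounds the free energy of a typical sample of a diluted spin system. We ask how frustrated an atypical sample can be when only the connectivities of its spins are prescribed. We treat K-SAT for every $K\ge2$ and the $\pm1$ diluted $p$-spin model for even $p$, at every positive temperature. There is a sharp boundary, equal to a sum over the spins of the free energies of explicit regular ensembles. Coming within $\varepsilon N$ of it has probability at least $e^{-CN}$, while crossing it by $\varepsilon N$ has probability at most $e^{-cN\log N}$. This holds for all bounded connectivities, and for Poissonian ones conditionally on a typical connectivity sequence. For the same models we also determine, up to $o(N)$, the largest ground state energy of a sub-formula of bounded connectivity in a random formula whose density diverges as $N^{o(1)}$.

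## 1. Introduction

Franz and Leone [1] adapted Guerra's interpolation [2] to diluted models. They proved that the replica free energy bounds the true one whenever a remainder, written as a series in the multi-overlaps, has a definite sign. The method was simplified in [3] and extended to prescribed connectivities in [4, 5, 6]. For Poissonian K-SAT and even $p$-spin models, the resulting hierarchy of bounds is now known to be tight [7].

These results describe typical samples. Less is known about samples that are more frustrated than typical. Martingale inequalities bound their probability by $e^{-c\varepsilon^2N}$. For the $\pm J$ spin glass with fixed connectivity, Parisi and Rizzo [8] argued from the replica method that the true exponent has order $N\log N$. With fluctuating connectivities, deviations of cost $O(N)$ are expected instead. Castellana and Zdeborová [9] studied by the cavity method those that come from the negations in K-SAT. For rigorous work on large deviations in fully connected models, see [10].

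We ask where the deviations of cost $O(N)$ end. Given the connectivities, how much frustration can be reached at an exponential cost in probability, and what does it cost to go further?

We answer this for K-SAT and for the $\pm1$ model with even $p$. The worst samples of exponential cost are *sorted*: each clause joins spins of the same connectivity, through literals of the same sign. Any further extensive loss has probability at most $e^{-cN\log N}$. For the $p$-spin model with constant connectivity, this proves the prediction of [8]. The estimate also survives a union bound over all signs and over all sub-formulas of a much denser formula.

The remainder of [1] explains why sorting is the worst choice. When clauses are placed at random between prescribed classes of spins, keeping each clause inside one class lowers $\mathbb E\log Z$. The difficulty is that an arbitrary family of samples has neither classes nor independent clauses. We construct the classes from replicas of the Gibbs measure, a few spins at a time, and control the information that these replicas reveal about the remaining clauses.

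Several ingredients have precedents. Deleting a spin and rematching its neighbours was used by Dembo, Montanari, Sly and Sun [11]. Conditioning until correlations disappear is the idea of pinning and correlation rounding [12]. Bounding the information released by adaptive queries comes from adaptive data analysis [13].

Section 2 fixes notations. Section 3 states the main theorem, reduces it to a replacement estimate, and specializes it to the two models. Section 4 concludes. The replacement estimate is proved in Appendix A. Appendices B and C concern the sorted ensembles.

## 2. Notations

There are $N$ Ising spins $S_v$. Spin $v$ owns $d_v^+$ positive and $d_v^-$ negative *legs*. The pair $(d_v^+,d_v^-)$ is its *type*, and $d_v=d_v^++d_v^-$ is its connectivity. A leg $e$ of sign $s_e$ owned by $v$ carries the value $x_e=s_eS_v$.

A *formula* $G$ is a family of disjoint $p$-sets of legs, called clauses. It is *complete* if fewer than $p$ legs remain free. For $\beta>0$ put
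$$Z(G)=\sum_{S}\prod_{a\in G}\psi(x_a),$$
where
$$\psi(x)=\exp\Big(-\beta\prod_{r=1}^p x_r\Big)\qquad\text{or}\qquad \psi(x)=\exp\Big(-\beta\prod_{r=1}^p\frac{1+x_r}2\Big).$$
The first choice is the $p$-spin model, with couplings $J_a=\prod_{e\in a}s_e$. **For this model $p$ is always even.** The second is K-SAT with $K=p\ge2$. In both cases
$$\psi(x)=A\Big(1-\theta\prod_r f(x_r)\Big),\qquad A>0,\quad 0<\theta<1, \tag{1}$$
with $f(x)=x$ and $f(x)=(1+x)/2$ respectively.

The *Poissonian ensemble* of [1] has $\mathrm{Poisson}(\alpha N)$ clauses with independent uniform indices and signs. Given the types, it is a uniform complete formula. The empirical law of the types tends to that of two independent $\mathrm{Poisson}(\alpha p/2)$ variables.

The *sorted ensemble* of type $(d^+,d^-)$ has $n$ spins of that type. The legs of each spin are numbered $1,\dots,d$, the positive ones first. Independently for each $j$, we draw a uniform complete formula on the $n$ legs numbered $j$. We set
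$$\varphi(d^+,d^-)=\lim_{n\to\infty}\frac1n\mathbb E\log Z,\qquad \varphi_v=\varphi(d_v^+,d_v^-).$$
The limit exists by Appendix C, and $|\varphi-\log2|\le\beta d$.

We write $\langle\cdot\rangle$ for Gibbs averages, including averages over several replicas. Entropy, mutual information and relative entropy are $H$, $\mathcal I$ and $\mathrm{KL}$. For a nonzero weight $W\ge0$ on leg configurations and a list $\mathcal A$ of factors, $Z_W(\mathcal A)$ is the sum over $x$ of $W(x)$ times these factors.

Finally, let $\gamma=(p-1)/p$. On $\Lambda=O(N)$ legs, the number of formulas with $m$ clauses is
$$\frac{\Lambda!}{(\Lambda-pm)!\,m!\,p!^m}=N^{(p-1)m}e^{O(N)}. \tag{2}$$
Thus the complete formulas, and also all formulas, number $N^{\gamma\Lambda}e^{O(N)}$.

## 3. The general strategy

**Theorem 1.** Consider K-SAT or the even $p$-spin model. Fix $\beta,\varepsilon>0$ and an integer $D$. There are $c,C>0$ such that, for all large $N$ and all types with $d_v\le D$, a uniform complete formula satisfies
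$$\mathbb P\Big(\log Z\le\sum_v\varphi_v-\varepsilon N\Big)\le e^{-cN\log N}, \tag{3}$$
$$\mathbb P\Big(\log Z\le\sum_v\varphi_v+\varepsilon N\Big)\ge e^{-CN}. \tag{4}$$

**Corollary 2.** In the Poissonian ensemble of either model, with $\alpha$ fixed, let
$$w=\mathbb E\,\varphi(d^+,d^-),\qquad d^\pm\ \text{independent Poisson}(\alpha p/2).$$
With probability tending to one over the types, (3) and (4) hold conditionally on the types, with $Nw$ in place of $\sum_v\varphi_v$.

*Proof.* Replace each spin with $d_v>D$ by $d_v$ spins having one leg each. The law of the formula on the legs is unchanged. Both $\log Z$ and $\sum_v\varphi_v$ change by $O(\sum_{d_v>D}d_v)$. Take $D$ large, then apply Theorem 1 and the law of large numbers. ∎

To prove (3), we take a large family of formulas with small $\log Z$ and delete a positive fraction of the spins. We rematch the liberated legs so that the family remains large, and so that $\log Z$ drops by almost $\varphi_v$ for each deleted spin. Then we repeat.

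### 3.1 The interpolation bound

We need the computation of [1] for prescribed connectivities, as in [4, 6].

Fix a weight $W$ and finitely many classes of legs, each of size of order $n$. A *kind* $k$ of clause consists of a function of the form (1), with its own arity and constants $A_k,\theta_k$, together with a class $c(k,r)$ for each argument.

Given rates $\lambda_k$, request $\mathrm{Poisson}(n\lambda_k)$ clauses of each kind. Place them on distinct, uniformly chosen legs of the required classes. If some class has too few legs, place no clauses. The rates are *admissible* if the mean demand on each class is at most its size minus $n^{2/3}$. Put
$$\Phi(\lambda)=\mathbb E\log Z_W,\qquad \xi_m(\lambda,q)=\sum_k\lambda_k\theta_k^m\prod_r q_{c(k,r)}.$$
Here each $q_c$ ranges over $[-1,1]$ for the $p$-spin model and over $[0,1]$ for K-SAT.

**Lemma 3.** Let $\lambda,\lambda'$ be admissible, with the same value of $\sum_k\lambda_k\log A_k$. If $\xi_m(\lambda,q)\le\xi_m(\lambda',q)$ for all $m\ge1$ and all $q$, then
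$$\Phi(\lambda)\ge\Phi(\lambda')-O(n^{2/3}),$$
uniformly in $W$.

*Proof.* The derivative $n^{-1}\partial_{\lambda_k}\Phi$ is the mean change in $\log Z_W$ caused by one more clause of kind $k$. Except with probability $e^{-\Omega(n^{1/3})}$, every class has at least $n^{2/3}/2$ free legs. On the exceptional event the change is $O(n)$.

Let $q_{m,c}$ be the average of $f(x_e^1)\cdots f(x_e^m)$ over the free legs of class $c$, where $x^1,\dots,x^m$ are replicas. Sampling the new legs with replacement and expanding the logarithm gives
$$\frac1n\partial_{\lambda_k}\Phi=\log A_k-\sum_{m\ge1}\frac{\theta_k^m}{m}\,\mathbb E\Big\langle\prod_rq_{m,c(k,r)}\Big\rangle+O(n^{-1/3}). \tag{5}$$
Integrate along the segment from $\lambda$ to $\lambda'$. ∎

We shall use two couplings, each of which changes $\mathbb E\log Z_W$ by $O(n^{2/3})$.

**(a)** A model that uses all its legs can be replaced by one with admissible rates. It suffices to lower the rates by $O(n^{-1/3})$, which deletes $O(n^{2/3})$ clauses on average.

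**(b)** A class can be split in two, provided the resulting rates are admissible. Each request is sent independently to one of the parts, with probabilities equal to their relative sizes up to $O(n^{-1/3})$. Indeed, the sets of used legs in the two procedures can be coupled to differ in $O(n^{2/3})$ legs on average. Given that set, the assignment of requests to legs is uniform in both procedures.

Now fix a type with $d\ge1$ and leg signs $s_1,\dots,s_d$. Put $\kappa=d(p-1)$. Summing over a spin of this type produces the factor
$$\Psi(x)=\sum_{S=\pm1}\prod_{j=1}^d\psi(s_jS,x_{j,1},\dots,x_{j,p-1})$$
on its $\kappa$ neighbouring legs.

Let $\mathcal C$ be a disjoint union of equally large sets of legs $\mathcal C_1,\dots,\mathcal C_\kappa$. A *star* is an element $I$ of $\mathcal X=\mathcal C_1\times\dots\times\mathcal C_\kappa$, carrying the factor $\Psi(x_I)$. An *attachment* is an ordered list of stars that partitions $\mathcal C$.

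**Lemma 4.** Let $|\mathcal C_i|=n$ and let $\mathbf I$ be a uniform attachment. Let $M$ be the union of independent uniform complete formulas on the sets $\mathcal C_i$. Then, uniformly in $W$,
$$\mathbb E\log Z_W(\mathbf I)\ge\mathbb E\log Z_W(M)+n\varphi(d^+,d^-)-o(n).$$

*Proof.* Restore the $n$ summed spins, and let their $j$-th legs form a class $(j,0)$. For each $j$, the attachment places $n$ clauses across the classes $(j,0),\dots,(j,p-1)$. Compare this with placing $n/p$ clauses inside each class. We have
$$\prod_{r=0}^{p-1}q_r\le\frac1p\sum_{r=0}^{p-1}q_r^p,$$
because $p$ is even or all the $q_r$ are nonnegative. Apply (a) and Lemma 3. In the second model the restored spins decouple and form the sorted ensemble. ∎

### 3.2 The bound for large families

The central step replaces the uniform attachment by any sufficiently large family.

**Proposition 5.** Fix a type with $d\ge1$ and fix $\varepsilon>0$. Let $|\mathcal C_i|=\ell\to\infty$. For each $\ell$, take any weight $W$ on $\{\pm1\}^{\mathcal C}$, any number $z$, and any family $\Pi$ of attachments such that
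$$\log|\Pi|\ge\kappa\ell\log\ell-o(\ell\log\ell),\qquad \log Z_W(\mathbf I)\le z\quad(\mathbf I\in\Pi).$$
Then there is a family $\mathcal M$ of formulas on $\mathcal C$ such that
$$\log|\mathcal M|\ge\gamma\kappa\ell\log\ell-o(\ell\log\ell),$$
$$\log Z_W(M)\le z-\ell\varphi(d^+,d^-)+\varepsilon\ell\qquad(M\in\mathcal M).$$

The proof is in Appendix A. Since the sequences are arbitrary, the conclusion is uniform over all $W,z,\Pi$ that satisfy the hypothesis with a common error term.

*Proof of Theorem 1.* Let $\Lambda=\sum_vd_v$. Call a sequence of families $\mathcal B$ *large* if
$$\log|\mathcal B|\ge\gamma\Lambda\log N-o(N\log N).$$
We claim that if $\log Z\le z$ throughout a large family, then
$$z\ge\sum_v\varphi_v-o(N). \tag{6}$$
This implies (3). Indeed, if (3) failed for every $c$, a diagonal sequence would give a large family with $z=\sum_v\varphi_v-\varepsilon N$.

*Choosing the spins to delete.* Fix $\eta>0$. By (2), at most $N^{\gamma\Lambda-\gamma\eta N}e^{O(N)}$ formulas have at least $\eta N$ free legs. Only $O(N^{p-1})$ possible clauses contain two legs of one spin. Hence at most $N^{\gamma\Lambda-\eta N}e^{O(N)}$ formulas have at least $\eta N$ such clauses. We discard both sets from $\mathcal B$, which remains large.

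Some type is shared by at least $N/(D+1)^2$ spins. For small $\eta$, at least half of these spins have no free leg and lie in no clause with a repeated spin. Each has at most $Dp$ neighbours. A greedy choice gives a set $B$ of
$$\ell=\lfloor\delta N\rfloor,\qquad \delta=\frac1{2(D+1)^2(Dp+1)},$$
such spins, with no clause containing two legs of $B$.

If their connectivity is zero, deleting them lowers $\log Z$ by exactly $\ell\varphi(0,0)$. Otherwise, list the neighbouring legs of each $v\in B$ as a star, and let $\mathcal C_i$ be the set of $i$-th coordinates. There are $e^{O(N)}$ possibilities for $(B,\mathcal C_1,\dots,\mathcal C_\kappa)$. We pass to a large subfamily on which they are fixed.

*Replacing the stars.* Each formula now consists of an attachment and a formula $G^-$ on the other $\Lambda^-=\Lambda-pd\ell$ legs. There are at most $\ell^{\kappa\ell}$ attachments and at most $N^{\gamma\Lambda^-}e^{O(N)}$ choices of $G^-$. Moreover $\gamma\Lambda=\gamma\Lambda^-+\kappa\ell$. Therefore at least $N^{\gamma\Lambda^-}e^{-o(N\log N)}$ choices of $G^-$ each occur with at least $\ell^{\kappa\ell}e^{-o(\ell\log\ell)}$ attachments.

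For each such $G^-$, the spins outside $B$ induce a weight $W$ on $\mathcal C$. Apply Proposition 5. The resulting formulas $G^-\cup M$ form a large family on the spins outside $B$, and they satisfy
$$\log Z\le z-\sum_{v\in B}\varphi_v+\varepsilon\ell.$$

*Iteration.* After a bounded number of repetitions, at most $\varepsilon N$ spins remain. Both their $\log Z$ and their sum of $\varphi_v$ are $O(\varepsilon N)$. Hence $z\ge\sum_v\varphi_v-O(\varepsilon N)$. Since $\varepsilon$ is arbitrary here, (6) follows.

*The reverse estimate.* Draw a sorted formula independently on the spins of each type, and complete it on the $O(1)$ leftover legs. By (2), this produces a fraction $e^{-O(N)}$ of all complete formulas. The mean of $\log Z$ is $\sum_v\varphi_v+o(N)$, and $|\log Z|=O(N)$. A fraction bounded away from zero therefore has $\log Z\le\sum_v\varphi_v+\varepsilon N$. This is (4). ∎

### 3.3 $p$-spin

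Since $p$ is even, all couplings of a sorted formula equal $+1$. Thus $\varphi$ depends only on $d$. It has a more familiar description.

**Proposition 6.** For even $p$, $\varphi(d^+,d^-)=\phi_d$, where $\phi_d=\lim N^{-1}\mathbb E\log Z$ for the uniform model of constant connectivity $d=d^++d^-$ with independent symmetric $\pm1$ couplings.

The proof is in Appendix B. For $p=2$, the identity is of the kind conjectured by Zdeborová and Boettcher [14]; see [15] for recent work on that conjecture. The Poissonian boundary becomes
$$w=\sum_{d\ge0}e^{-\alpha p}\frac{(\alpha p)^d}{d!}\,\phi_d .$$

**Corollary 7.** Let $p$ be even.

(i) For constant connectivity $d\ge2$, independent symmetric $\pm1$ couplings and sufficiently small $\varepsilon>0$,
$$\mathbb P\big(\log Z\le N(\phi_d-\varepsilon)\big)=e^{-\Theta(N\log N)}.$$

(ii) With probability tending to one, the Poissonian hypergraph satisfies $\min_J\log Z\ge N(w-\varepsilon)$. For $\alpha\ge1$, with probability tending to one, no choice of $\pm1$ couplings raises its ground state energy above the ensemble mean by more than $C_p\alpha^{1/4}N$.

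For comparison, the mean ground state energy has order $\sqrt\alpha\,N$ at large $\alpha$ [16].

*Proof.* (i) The upper bound is (3). For the lower bound, it suffices by (2) to exhibit one sample in the event. Join each group of $p$ spins by $d$ parallel clauses with alternating couplings. This gives
$$\frac1N\log Z\le\log2+\frac1p\log\cosh\beta+o(1).$$

A typical hypergraph has $o(N)$ components and $o(N)$ clauses with a repeated spin. Exploring its components selects $r\ge N/(p-1)-o(N)$ clauses, each containing a spin absent from the earlier ones. These clauses alone give $Z=2^N\cosh^r\beta$. By Jensen's inequality, the other couplings cannot decrease $\mathbb E\log Z$. So $\phi_d\ge\log2+(p-1)^{-1}\log\cosh\beta$, which is strictly larger.

(ii) The estimate in Corollary 2 is uniform in the leg signs. A union bound over their $e^{O(N)}$ values gives the first assertion.

For the second, suppose two connectivity sequences differ by $r$ legs in total. Their hypergraphs can be coupled to differ in $O(r)$ clauses. With independent signs, the expected maximum absolute energy of these clauses is $O(\sqrt{rN})$, by a union bound over spin configurations.

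Let $e_d$ be the limiting ground state energy per spin at constant connectivity $d$. The coupling gives $|e_d-e_{d'}|\le C_p|d-d'|^{1/2}$. It also shows that both the Poissonian mean energy per spin and $\mathbb E\,e_{\mathrm{Poisson}(\alpha p)}$ are within $O(\alpha^{1/4})$ of $e_{\lceil\alpha p\rceil}$. Now let $\beta\to\infty$ in the first assertion. ∎

### 3.4 K-SAT and sub-formulas

Let $U(G)$ be the least number of violated clauses. For K-SAT,
$$-\beta U\le\log Z\le-\beta U+N\log2.$$
For the $p$-spin model the same holds with $2U-|G|$ in place of $U$. Hence in both models the sorted ensemble has a limit
$$u(d^+,d^-)=\lim_{n\to\infty}\frac1n\mathbb EU.$$
Taking $\beta$ large in (3) gives
$$\mathbb P\Big(U\ge\sum_vu(d_v^+,d_v^-)+\varepsilon N\Big)\le e^{-cN\log N}. \tag{7}$$

The function $u$ is nondecreasing in each argument. A union bound over assignments shows that $u(d,d)>0$ for large $d$. Thus the Poissonian boundary has positive energy at every $\alpha>0$. In the satisfiable phase it differs from the typical value, so the range of exponential cost is nonempty.

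The boundary also solves an extremal problem inside a single typical formula.

**Corollary 8.** Consider the Poissonian ensemble of K-SAT or of the even $p$-spin model, with $\alpha\to\infty$ and $\alpha=N^{o(1)}$. Fix $d$. Then, in probability,
$$\frac1N\max_{G'}U(G')\longrightarrow\max_{d^++d^-=d}u(d^+,d^-),$$
where $G'$ ranges over the sub-formulas with all connectivities at most $d$. The limit is unchanged if the signs of $G'$ may also be chosen freely.

*Proof.* With probability tending to one there are at most $2\alpha N$ clauses. There are then $e^{o(N\log N)}$ sets of at most $dN$ clause indices. For each such set, conditionally on its connectivities, the clauses form a uniform complete formula. Apply (7) and the monotonicity of $u$, and take a union bound over these sets and over all leg signs. This proves the upper bound.

For the lower bound, fix a maximizing type and split the clauses into $d$ independent Poissonian lists. In list $j$, retain the clauses with distinct spins whose leg signs all equal $s_j$. Select disjoint ones greedily. Since $\alpha\to\infty$, they cover all but $o(N)$ spins with probability tending to one.

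These $d$ partial matchings are independent and invariant under permutations of the spins. They can therefore be completed to the sorted ensemble with $o(N)$ clauses. This gives the lower bound in expectation. Together with the upper bound and boundedness, it gives convergence in probability. ∎

## 4. Summary and conclusions

For K-SAT and the even $p$-spin model with $\pm1$ couplings, the sign of the Franz–Leone remainder controls all but a fraction $e^{-cN\log N}$ of the samples with given bounded connectivities. Up to that exception and an error $\varepsilon N$, no arrangement is more frustrated than the sorted one. The boundary is a sum of single-spin terms, and its proof uses no assumption on replica symmetry breaking.

The odd $p$-spin model is not covered, because the inequality used in Lemma 4 can fail for negative multi-overlaps. We do not compute the best constant in (3), or the rate function between the typical value and the boundary. We also do not decide whether the signs alone can increase the frustration of a typical Poissonian $p$-spin hypergraph by an extensive amount. Corollary 7 only bounds such an increase.

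## Appendix A. Proof of Proposition 5

Fix $\varepsilon\in(0,1/4)$ and write $\varphi=\varphi(d^+,d^-)$. Constants $C$ depend only on $p,\beta,d$, and constants $C_\varepsilon$ may also depend on $\varepsilon$. It suffices to prove the result with error $C\varepsilon\ell$. Let $b$ bound $|\log\psi|$ and $|\log\Psi|$. Write $|\Pi|\ge\ell^{\kappa\ell}e^{-h\ell}$, where $h=o(\log\ell)$.

### A.1 The construction

Choose a uniform element of $\Pi$ and permute its stars uniformly. The resulting sequence $I_1,\dots,I_\ell$ is exchangeable and has entropy at least $\ell(\kappa\log\ell-h)$. Put
$$L=\lfloor\ell^{1/10}\rfloor,\qquad \ell_0=\lfloor(1-\varepsilon)\ell\rfloor,\qquad T=\lfloor(1-2\varepsilon)\ell/L\rfloor.$$
The stars beyond $\ell_0$ are discarded without being examined. Round $t\le T$ treats the *pool* $P_t=\{(t-1)L+1,\dots,tL\}$. It leaves the indices $R_t=\{tL+1,\dots,\ell_0\}$, so that $|R_t|\ge\varepsilon\ell-1$.

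Let $\mathcal F_t$ be the record of the first $t$ rounds, specified below. Let $\mathcal A_t$ be the clauses created in those rounds. Both are empty at $t=0$. Write $\mathcal H_t=(\mathcal F_{t-1},I_{R_t})$.

The *noise* $\omega_t$ is a random list of stars. It contains each $I_v$, $v\in R_t$, independently with probability $1-\varepsilon$. It also contains $\mathrm{Poisson}(\varepsilon\ell)$ independent uniform elements of $\mathcal X$, which are allowed to reuse legs. Define
$$V_t(\mathcal A)=\mathbb E_{\omega_t}\log Z_W(\mathcal A+\omega_t).$$

To draw a *sample*, take a fresh $\omega_t$ and then $n_0$ independent replicas from the Gibbs measure of $\mathcal A_{t-1}+\omega_t$. A sample is a map $X:\mathcal C\to\{\pm1\}^{n_0}$. Let $F(X(I))$ be the logarithm of the average of $\Psi(x_I)$ over these replicas. Then $|F|\le b$. Since $e^{-b}\le\Psi\le e^b$, we can fix $n_0=n_0(\varepsilon)$ such that
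$$\Delta_t(I):=V_t(\mathcal A_{t-1}+I)-V_t(\mathcal A_{t-1})$$
satisfies
$$|\Delta_t(I)-\mathbb E_XF(X(I))|\le\varepsilon\qquad(I\in\mathcal X). \tag{8}$$

Round $t$ has three steps.

1. Draw samples $X^1,X^2,\dots$ with fresh randomness. Given $\mathcal H_t$, they are i.i.d. and independent of $I_{P_t}$. The *$k$-profile* of a leg $e$ is $(X^1(e),\dots,X^k(e))$. The $k$-profile of a star lists those of its legs. Let $Y_t$ list the $k_t$-profiles of the pool's stars, where the deterministic integer $k_t$ is chosen below.

2. Group the pool's stars by profile. Within each group, and independently for each $i\le\kappa$, permute their $i$-th coordinates uniformly. Call the result $I'_{P_t}$.

3. Cut each group, in order of index, into $p$-tuples, leaving fewer than $p$ stars over. For each tuple and each $i$, create a clause from the $i$-th legs of its shuffled stars.

The record is $\mathcal F_t=(\mathcal F_{t-1},I_{P_t},Y_t,I'_{P_t})$. The values of the samples outside the pool are forgotten.

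The procedure treats the remaining stars symmetrically, so $I_{R_t}$ is exchangeable given $\mathcal F_t$. Therefore
$$g_t=\kappa\log\ell-H\big(I_v\mid\mathcal F_{t-1},I_{R_{t-1}\setminus v}\big)$$
does not depend on $v\in R_{t-1}$. By the chain rule,
$$H(I_{P_t}\mid\mathcal H_t)\ge L(\kappa\log\ell-g_t). \tag{9}$$

The same bound holds for $I'_{P_t}$. Indeed, given $\mathcal H_t$ and the samples, the shuffle is a symmetric Markov kernel on $\mathcal X^L$, and such a kernel cannot decrease entropy.

We shall choose $0\le k_t<\bar k_t:=\lceil(g_t+1)/\varepsilon^2\rceil$.

### A.2 The information released

We first show that, for any such choice,
$$\max_{t\le T}g_t=o(\log\ell). \tag{10}$$

By exchangeability, the numbers $\kappa\log\ell-H(I_v\mid I_1,\dots,I_{v-1})$ are nondecreasing in $v$. They are nonnegative and sum to at most $h\ell$. Taking $v=\ell_0$ gives $g_1\le h/\varepsilon$.

The shuffle uses only $I_{P_t}$, $Y_t$ and fresh randomness. Hence, for $v\in R_t$,
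$$g_{t+1}-g_t=\mathcal I\big(I_v;Y_t\mid\mathcal F_{t-1},I_{R_{t-1}\setminus v}\big). \tag{11}$$

Condition on $\mathcal F_{t-1}$ and $I_{R_{t-1}}$. Let $y$ be the restriction of one sample to the pool's legs, and let $\mu$ be its law. Let $B_v$ indicate that $I_v$ is omitted from the noise of this sample. Let $\mu_v$ be the law of $y$ given $B_v=1$.

The law $\mu_v$ does not depend on $I_v$. Thus (11) is at most $k_t\,\mathbb E\,\mathrm{KL}(\mu\|\mu_v)$.

One star changes the probability of each replica by a factor at most $e^{2b}$, so $\mu\le e^{2bn_0}\mu_v$. For $Q\ge1$ and $0<x\le Q$, comparing second derivatives gives
$$x\log x-x+1\le Q(x-1-\log x).$$
It follows that
$$\mathrm{KL}(\mu\|\mu_v)\le e^{2bn_0}\,\mathrm{KL}(\mu_v\|\mu)\le\frac{e^{2bn_0}}{\varepsilon}\,\mathcal I(y;B_v).$$
The $B_v$ are independent, so
$$\sum_{v\in R_t}\mathcal I(y;B_v)\le H(y)\le n_0\kappa L\log2.$$

Averaging (11) over $v\in R_t$ now gives
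$$g_{t+1}+1\le(g_t+1)\big(1+C_\varepsilon L/\ell\big).$$
Since $T\le\ell/L$, we obtain $g_t+1\le e^{C_\varepsilon}(h/\varepsilon+1)$, which proves (10).

In particular $\bar k_t=o(\log\ell)$, and there are only $\ell^{o(1)}$ possible profiles. All errors below are uniform in $t$.

### A.3 The effect of shuffling

*Choice of $k_t$.* Consider a uniformly chosen star of the pool. Let $\tau^k=(\tau_1^k,\dots,\tau_\kappa^k)$ be its $k$-profile, and write $\widehat H$ for entropy under this empirical distribution. Put
$$\Gamma_k=\sum_i\widehat H(\tau_i^k)-\widehat H(\tau^k).$$

Fix $\mathcal H_t$ and the samples. Under the uniform measure on $\mathcal X$, the $\kappa$ leg profiles are independent. The relative entropy of an empirical profile law with respect to any product law is at least its value of $\Gamma_k$. By the method of types, at most $\ell^{\kappa L}e^{-L\Gamma_k}$ sequences in $\mathcal X^L$ have that empirical law.

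For $k\le\bar k_t$, there are $(L+1)^{\ell^{o(1)}}=e^{o(L)}$ empirical laws. Since the samples are conditionally independent of the pool,
$$H(I_{P_t}\mid\mathcal H_t)\le L\big(\kappa\log\ell-\mathbb E\Gamma_{\bar k_t}\big)+o(L).$$
By (9), $\mathbb E\Gamma_{\bar k_t}\le g_t+1$ for large $\ell$.

Let $a=(a_1,\dots,a_\kappa)$ be the value of $X^{k+1}$ on the chosen star. Then
$$\Gamma_{k+1}-\Gamma_k=\sum_i\widehat H(a_i\mid\tau_i^k)-\widehat H(a\mid\tau^k)\ \ge\ \sum_i\widehat H(a_i\mid\tau^k)-\widehat H(a\mid\tau^k)=:\Theta_k.$$
Since $\Gamma_0=0$, some $k_t<\bar k_t$ has $\mathbb E\Theta_{k_t}\le\varepsilon^2$. We use this $k_t$.

The quantity $\Theta_{k_t}$ is the average, over profile groups, of the relative entropy between the law of $a$ and the product of its marginals. That product is exactly the law of $a$ on a shuffled star of the group. Apply Pinsker's inequality to $F$, and use (8) with the unused sample $X^{k_t+1}$. We obtain
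$$\Big|\mathbb E\sum_{v\in P_t}\Delta_t(I_v)-\mathbb E\sum_{v\in P_t}\Delta_t(I'_v)\Big|\le C\varepsilon L. \tag{12}$$

*Additivity.* Fix $\mathcal H_t$ and any list $\mathcal E$ of at most $L$ stars. Put
$$\Delta_t^{\mathcal E}(I)=V_t(\mathcal A_{t-1}+\mathcal E+I)-V_t(\mathcal A_{t-1}+\mathcal E),$$
$$\chi(\omega)=\log Z_W(\mathcal A_{t-1}+\mathcal E+\omega)-\log Z_W(\mathcal A_{t-1}+\omega).$$
Then $|\chi|\le bL$, and
$$\Delta_t^{\mathcal E}(I)-\Delta_t(I)=\mathbb E_{\omega_t}[\chi(\omega_t+I)-\chi(\omega_t)].$$

The multiplicities $N_I$ in the Poisson part of the noise are independent, with mean $\nu=\varepsilon\ell/|\mathcal X|$. They satisfy
$$\mathbb E[(N_I-\nu)\chi(\omega_t)]=\nu\,\mathbb E[\chi(\omega_t+I)-\chi(\omega_t)].$$
Bessel's inequality for the orthonormal variables $(N_I-\nu)/\sqrt\nu$ gives
$$\frac1{|\mathcal X|}\sum_I\big|\Delta_t^{\mathcal E}(I)-\Delta_t(I)\big|^2\le\frac{b^2L^2}{\varepsilon\ell}.$$
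For large $\ell$, the set where this difference exceeds $\ell^{-1/10}$ in absolute value therefore has density at most $\ell^{-1/2}$. A random star of entropy $\kappa\log\ell-g$ lies in such a set with probability at most $2(g+\log2)/\log\ell$.

Add the pool's stars one at a time, taking for $\mathcal E$ those already added. By (9), their conditional entropy deficits sum to at most $Lg_t$. By (10),
$$\mathbb E\Big|V_t(\mathcal A_{t-1}+I_{P_t})-V_t(\mathcal A_{t-1})-\sum_{v\in P_t}\Delta_t(I_v)\Big|=o(L).$$
The same argument applies to $I'_{P_t}$. Together with (12), this gives
$$\mathbb EV_t(\mathcal A_{t-1}+I'_{P_t})\le\mathbb EV_t(\mathcal A_{t-1}+I_{P_t})+C\varepsilon L. \tag{13}$$

### A.4 Conclusion

*Free energy.* Condition on $\mathcal H_t$, $I_{P_t}$, $Y_t$ and the noise in $V_t$. The shuffled profile groups are independent uniform attachments of their own legs. Step 3 produces in each group the random formula of Lemma 4.

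Apply that lemma to one group at a time, absorbing all other factors into $W$. There are $o(L)$ groups, so the total error is $o(L)$. Hence
$$\mathbb EV_t(\mathcal A_t)+L\varphi\le\mathbb EV_t(\mathcal A_{t-1}+I'_{P_t})+o(L).$$
Also,
$$\big|V_t(\mathcal A_{t-1}+I_{P_t})-V_{t-1}(\mathcal A_{t-1})\big|\le b\varepsilon L,$$
since the two sides differ only by the random omission of pool stars.

Combine these bounds with (13) and sum over $t$. At the start, $V_0(\varnothing)\le z+C\varepsilon\ell$. At the end, the noise has $O(\varepsilon\ell)$ stars on average, and $\mathcal A_T$ leaves $O(\varepsilon\ell)$ legs free. Remove the noise and complete $\mathcal A_T$ uniformly. The resulting formula $M$ satisfies
$$\mathbb E\log Z_W(M)\le z-\ell\varphi+C\varepsilon\ell. \tag{14}$$

*Entropy.* Earlier shuffled pools are part of $\mathcal H_t$. By (9) for $I'$ and by (10),
$$H(I'_{P_1},\dots,I'_{P_T})\ge\kappa TL\log\ell-o(\ell\log\ell).$$
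To recover these stars from $\mathcal A_T$, it suffices to specify:

- their profiles and the $o(\ell)$ leftover stars, at cost $o(\ell\log\ell)$;
- the order of the clauses and of the legs within them, at cost at most $(\kappa TL/p)\log\ell+O(\ell)$.

So $H(\mathcal A_T)\ge\gamma\kappa TL\log\ell-o(\ell\log\ell)$. By (2), the completion adds at least $\gamma\kappa(\ell-TL)\log\ell-O(\ell)$. Forgetting which clauses came from $\mathcal A_T$ loses $O(\ell)$. Thus
$$H(M)\ge\gamma\kappa\ell\log\ell-o(\ell\log\ell). \tag{15}$$

Let $\mathcal M$ consist of the formulas whose $\log Z_W$ exceeds the mean in (14) by at most $\varepsilon\ell$. The range of $\log Z_W$ has length $O(\ell)$, so $\rho=\mathbb P(M\in\mathcal M)$ is bounded away from zero. By (2),
$$H(M)\le\rho\log|\mathcal M|+(1-\rho)\gamma\kappa\ell\log\ell+O(\ell).$$
Comparison with (15) gives the required size of $\mathcal M$. ∎

## Appendix B. Proof of Proposition 6

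The case $d=0$ is immediate. Otherwise take $n$ spins with $d$ legs each and independent uniform leg signs. Give the $j$-th leg of a spin, if its sign is $s$, the class $(j,s)$ in the group $\mathcal K=\mathbb Z_d\times\{\pm1\}$.

Translating all class labels by an element of $\mathcal K$ leaves the law of the system unchanged. Such a translation amounts to renumbering the legs and possibly reversing all signs and spins. We write $\mathrm{av}$ for averages over classes, and $\bar q=\mathrm{av}_c\,q_c$.

Fix $\zeta\in(0,1/10)$. For $t\in[0,1]$ and $y\in[0,1/2]$, use three families of clauses.

1. Ordinary clauses, at total rate $(1-5\zeta)d/p$. With probability $1-t$, all legs come from one uniform class. Otherwise their classes are independent and uniform.
2. Pair factors $e^{-2xx'}$, at total rate $\zeta$, with both legs in one uniform class.
3. Pair factors $e^{-r_{cc'}xx'}$, at total rate $\zeta$, with independent uniform classes $c,c'$ and
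$$r_{cc'}=1+y\Big(\mathbf 1_{c=c'}-\frac1{2d}\Big).$$

Up to an event of negligible probability, the class sizes are $n/2+O(n^{2/3})$ and the rates are admissible. Since $0<r_{cc'}\le2$, every real vector $(a_c)$ satisfies
$$\big|\mathrm{av}_{c,c'}\tanh^m(r_{cc'})\,a_ca_{c'}\big|\le\tanh^m(2)\,\mathrm{av}_c\,a_c^2. \tag{16}$$
Hence every $\xi_m$ is convex in $q$. By Appendix C, $F_n(t,y)=n^{-1}\mathbb E\log Z$ has a limit $F(t,y)$.

*We first show that $F(t,y)\ge F(t,0)$.* Take two blocks of $n$ spins. Place families 1 and 2 inside each block. Place family 3 across the blocks, with mean number $2\zeta n$. Let $\widetilde F_n(y)$ be the resulting value of $(2n)^{-1}\mathbb E\log Z$.

At $y=0$, the inequality $2\bar q^{\,1}\bar q^{\,2}\le(\bar q^{\,1})^2+(\bar q^{\,2})^2$ and Lemma 3 give
$$\widetilde F_n(0)\ge F_n(t,0)-o(1).$$

Translating the classes of the second block does not change the mean of $\log Z$. Averaging the cross couplings over all translations replaces them by $1$. Since $\log Z$ is convex in these couplings,
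$$\widetilde F_n(y)\ge\widetilde F_n(0).$$

Finally, compare with the one-block model on $2n$ spins, split into two blocks by (b). Family 1 has a larger $\xi_m$ in the two-block model, by convexity. With $a=(q^1-q^2)/2$, the excess from families 2 and 3 is
$$2\zeta\Big[\tanh^m(2)\,\mathrm{av}_c\,a_c^2-\mathrm{av}_{c,c'}\tanh^m(r_{cc'})\,a_ca_{c'}\Big],$$
which is nonnegative by (16). Lemma 3 gives $\widetilde F_n(y)\le F_{2n}(t,y)+o(1)$. The three comparisons prove the claim.

*Next we show that the classes have asymptotically equal multi-overlaps for small $y$.* Put
$$v_m=\mathbb E\big\langle\mathrm{av}_c\,(q_{m,c}-\bar q_m)^2\big\rangle.$$
For fresh legs of classes $c,c'$, let $j_{cc'}(r)=\mathbb E\log\langle e^{-rxx'}\rangle$. Poisson size-biasing gives
$$\partial_yF_n=\zeta\,\mathrm{av}_{c,c'}\Big(\mathbf 1_{c=c'}-\frac1{2d}\Big)j'_{cc'}(r_{cc'})+o(1).$$
Since $0\le j''_{cc'}\le1$, replacing $r_{cc'}$ by $1$ costs at most $\zeta y$. Expanding as in (5) then gives
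$$\partial_yF_n\le\zeta y-\frac{\zeta}{2d}\,(1-\tanh^21)\sum_{m\ge1}\tanh^{m-1}(1)\,v_m+o(1).$$
Integrate over $[0,y_0]$ and use $F(t,y_0)\ge F(t,0)$. For each $m$ and $t$,
$$\limsup_{n\to\infty}\frac1{y_0}\int_0^{y_0}v_m\,dy\le C_my_0.$$

On the other hand, (5) and Taylor's formula for $q^p$ give
$$|\partial_tF_n|\le C\sum_m\theta^mv_m+o(1).$$
Integrate this over $t$ and average it over $y\in[0,y_0]$. Let $n\to\infty$ and then $y_0\to0$. Since $v_m\le1$ and $F$ is Lipschitz in $y$, dominated convergence gives $F(1,0)=F(0,0)$.

It remains to let $\zeta\to0$. At $t=1$, coupling (b) identifies the limit with the regular model with independent signs. At $t=0$, all ordinary couplings equal $+1$. The matchings for different $j$ are then independent and permutation invariant, so the limit is that of the sorted ensemble. ∎

## Appendix C. The thermodynamic limits

We follow Appendix C of [1] and the argument of [6]. Consider either the sorted ensemble, made admissible by (a), or a one-block model of Appendix B. In both cases every $\xi_m$ is convex in $q$. Let $a_n=\mathbb E\log Z$.

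Split the spins into groups of sizes $n_1$ and $n_2$, with $n_1/2\le n_2\le2n_1$. By (b), the joint model corresponds to
$$\xi_m\Big(\frac{n_1}nq^1+\frac{n_2}nq^2\Big).$$
Two independent systems correspond to $\frac{n_1}n\xi_m(q^1)+\frac{n_2}n\xi_m(q^2)$. Convexity and Lemma 3 give
$$a_{n_1+n_2}\ge a_{n_1}+a_{n_2}-C(n_1+n_2)^{2/3}.$$

The theorem of de Bruijn and Erdős [17] states that such an inequality, for ratios in $[1/2,2]$ and an increasing error $e(n)$ with $\int_1^\infty e(x)x^{-2}\,dx<\infty$, implies that $a_n/n$ has a limit. The limit is finite because $a_n=O(n)$. ∎
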